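# A sharp threshold for dimension-free convergence on Gaussian matrix equations of the form $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a fixed number $N$ of matrix equations $A_iXB_i=F_i$ whose coefficients are independent centered Gaussian matrices with fixed limiting aspect ratios. We prove that the condition number stays bounded in probability, as the dimensions grow, if and only if some system with strictly smaller ratios determines $X$ uniquely. That system may have any dimension and any condition number. Exactly in this case, the cyclic and simultaneous gradient methods with a fixed relative step size solve consistent systems at a linear rate independent of the dimension. For equations of equal size we compute the threshold. When $N\ge5$ it consists of an arc of a hyperbola and two infinite staircases.

**Keywords** Linear matrix equations · Cyclic and simultaneous iterations · Smallest singular value · Free probability

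## 1 Introduction

Iterative methods for linear matrix equations are usually analyzed under the assumption of a unique solution, and then tested on random coefficients. We study the relation between these two practices for the system

$$A_iXB_i=F_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $A_i\in\mathbb R^{p_i\times m}$, $B_i\in\mathbb R^{n\times q_i}$ and $X\in\mathbb R^{m\times n}$. We call (1.1) *injective* if its homogeneous version has only the solution $X=0$. This means that

$$H=\sum_{i=1}^N A_i^TA_i\otimes B_iB_i^T$$

is positive definite, since $\lambda_{\min}(H)$ is the minimum of $\sum_i\|A_iXB_i\|_F^2$ over $\|X\|_F=1$.

Ding, Liu and Ding [1] gave a gradient method for (1.1). Tang, Peng and Yue [2] introduced a cyclic and a simultaneous method with a larger range of step sizes, and proved convergence for consistent injective systems. Their large test problem [2, Example 6.3] consists of two equations with square random coefficients. This suggests a question: *for which sizes of random coefficients do these methods need a number of iterations independent of the dimension? Does this take more data than uniqueness does?*

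Fix $N$ and $\alpha,\beta\in(0,\infty)^N$. A *Gaussian system of shape* $(\alpha,\beta)$ is a sequence of systems (1.1) with

$$m,n\to\infty,\qquad p_i/m\to\alpha_i,\qquad q_i/n\to\beta_i,$$

in which all coefficient entries are independent centered normal variables, of variance $1/m$ in $A_i$ and $1/n$ in $B_i$. No relation between $m$ and $n$ is assumed.

For $N=1$, the Bai–Yin theorem [3] shows that $\lambda_{\min}(H)$ stays away from zero exactly when $\alpha_1>1$ and $\beta_1>1$. For $N\ge2$ the terms of $H$ are in general not asymptotically free, so free convolution does not give the spectrum. Lancien, Oliveira Santos and Youssef [4] discuss this obstacle and prove a central limit theorem for such sums as $N\to\infty$. Results on Khatri–Rao sketches, such as [5], concern the opposite regime of many equations with $p_i=q_i=1$.

Strong convergence for tensor products [6–8] identifies the limit of $\lambda_{\min}(H)$ with the bottom of the spectrum of an operator, but does not say whether this number is zero. A norm estimate of the type in [9] shows that it is positive when

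$$\Big(\sum_i\alpha_i\beta_i\Big)^{1/2}>1+\max_i\sqrt{\alpha_i}+\max_i\sqrt{\beta_i}. \tag{1.2}$$

On the algebraic side, generic injectivity is a question about representations of a star quiver [10, 11]. That theory gives no bound on $\lambda_{\min}(H)$ for Gaussian coefficients. To our knowledge, the threshold for bounded conditioning has not been determined.

We show that it coincides with the algebraic threshold, for every $N$ and every shape:

1. The limit of $\lambda_{\min}(H)$ is positive if and only if there is one injective system with strictly smaller ratios. There is also a lower bound which does not involve the conditioning of that system (Theorem 4.1).
2. The same condition decides whether the methods of [2] have a dimension-free rate (Theorem 5.1).
3. For equations of equal size the condition is explicit (Theorem 6.1). For example, if $N=5$ and all ratios equal $a$, it is $a>1/\sqrt5\approx0.447$, whereas (1.2) needs $a>1.56$.

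Section 2 introduces the limiting operator, and Section 3 proves convergence to it. Section 4 contains the main theorem. Section 5 treats the iterative methods, Section 6 treats equal sizes and gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. All projections are orthogonal.

Let $W$ be the set of finite words in the letters $1,\dots,N$, including the empty word $\emptyset$, and let $|u|$ be the length of $u$. On $\ell^2(W)$, with basis $(e_u)$, define $S_ie_u=e_{iu}$. Then

$$(S_i^*x)(u)=x(iu),\qquad \sum_iS_iS_i^*\preceq1. \tag{2.1}$$

Put

$$P_i(\alpha)=(\sqrt{\alpha_i}+S_i)(\sqrt{\alpha_i}+S_i^*),\qquad \tau(T)=\langle Te_\emptyset,e_\emptyset\rangle .$$

This is the standard Fock space model of free Poisson variables [12, Lectures 7 and 13]. The $P_i(\alpha)$ are free with respect to $\tau$, and $P_i(\alpha)$ has the Marchenko–Pastur law $\pi_{\alpha_i}$, the limiting spectral law of $A_i^TA_i$. The law $\pi_a$ has an atom of mass $(1-a)_+$ at zero and a positive density between $(1-\sqrt a)^2$ and $(1+\sqrt a)^2$.

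By freeness, $\tau$ is a trace on the von Neumann algebra generated by the $P_i(\alpha)$. The vector $e_\emptyset$ is cyclic, because $P_i(\alpha)e_u-\sqrt{\alpha_i}e_{iu}$ involves only words of length at most $|u|$. Hence this trace is faithful.

On $\ell^2(W\times W)$ define

$$h(\alpha,\beta)=\sum_iP_i(\alpha)\otimes P_i(\beta),\qquad \lambda(\alpha,\beta)=\min\operatorname{spec}h(\alpha,\beta).$$

Then $h(\alpha,\beta)=D_{\alpha,\beta}^*D_{\alpha,\beta}$, where $D_{\alpha,\beta}$ maps into $\ell^2(W\times W)^N$ by

$$(D_{\alpha,\beta}x)_i(u,v)=\sqrt{\alpha_i\beta_i}\,x(u,v)+\sqrt{\beta_i}\,x(iu,v)+\sqrt{\alpha_i}\,x(u,iv)+x(iu,iv). \tag{2.2}$$

The function $\lambda$ is continuous, since $h$ is norm continuous, and $\lambda(\alpha,\beta)=\lambda(\beta,\alpha)$. The triangle inequality in (2.2) shows that (1.2) implies $\lambda(\alpha,\beta)>0$.

Let $\nu_{\alpha,\beta}$ be the spectral measure of $h(\alpha,\beta)$ at $e_\emptyset\otimes e_\emptyset$. Its mean is $\sum_i\alpha_i\beta_i$. By faithfulness, its support is the whole spectrum.

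The first lemma is known. In it, $s=(s_1,\dots,s_N)$ is a free semicircular family, and GOE matrices are normalized to have limiting spectrum $[-2,2]$.

**Lemma 2.1** ([8]) *Let $G$ and $G'$ be independent $N$-tuples of independent GOE matrices of orders $m,n\to\infty$. For finitely many fixed noncommutative polynomials $R_j,R_j'$,*

$$\Big\|\sum_jR_j(G)\otimes R_j'(G')\Big\|\le\Big\|\sum_jR_j(s)\otimes R_j'(s)\Big\|+o(1)\quad\text{in probability.}$$

Indeed, by passing to subsequences and using symmetry, we may assume $n\le m$. Theorem 1.1 of [8] gives $\|R(G)\|\le(1+o(1))\|R(s)\|$ in probability, uniformly over polynomials $R$ of bounded degree with matrix coefficients of order $e^{o(m)}$. Applied conditionally on $G'$, it replaces $G$ by $s$. Strong convergence of $G'$ and exactness of $C^*(s)$ then replace $G'$ by $s$, as noted in [8, Section 1.1.3].

**Lemma 2.2** *Let $\tau$ be a tracial state on a unital $C^*$-algebra, and let $Q_1,\dots,Q_N$ be positive elements. Suppose that projections $\Pi_i$ on $\mathbb C^d$ satisfy $\sum_i\Pi_i\otimes Q_i\succeq c>0$. Then, for every positive element $Y$,*

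$$\tau\log(1+cY)\le\sum_i\frac{\operatorname{rank}\Pi_i}{d}\,\tau\log(1+Q_i^{1/2}YQ_i^{1/2}).$$

*Proof* Let $\varphi=d^{-1}\operatorname{tr}\otimes\,\tau$. For positive $K,K'$ we have

$$\varphi\log(1+K+K')-\varphi\log(1+K)=\int_0^1\varphi\big(K'(1+K+tK')^{-1}\big)\,dt .$$

The integral is nonnegative and is at most its value for $K=0$. Thus $K\mapsto\varphi\log(1+K)$ is monotone and subadditive. Apply this to

$$I\otimes cY\preceq\sum_i\Pi_i\otimes Y^{1/2}Q_iY^{1/2}.$$

It remains to use $\log(1+\Pi\otimes Z)=\Pi\otimes\log(1+Z)$ and $\tau\log(1+T^*T)=\tau\log(1+TT^*)$. □

## 3 Limit of the smallest eigenvalue

**Theorem 3.1** *For a Gaussian system of shape $(\alpha,\beta)$, we have $\lambda_{\min}(H)\to\lambda(\alpha,\beta)$ in probability.*

*Proof* All limits and $o(1)$ terms are in probability. The normalized trace of $H^k$ is a sum of products of a mixed moment of the $A_i^TA_i$ and a mixed moment of the $B_iB_i^T$. Each of these two families is asymptotically free, by independence and orthogonal invariance [13]. Hence the spectral distribution of $H$ tends to $\nu_{\alpha,\beta}$, and $\lambda_{\min}(H)\le\lambda(\alpha,\beta)+o(1)$.

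For the lower bound we use a coupling in the manner of Collins and Male [14]. Let $\Phi:[-2,2]\to[0,1]$ be the semicircle distribution function. Let $f_a$ be the nondecreasing left-continuous map carrying the semicircle law to $\pi_a$, extended continuously by constants outside $(-2,2)$. It is continuous if $a\ge1$. If $a<1$, it vanishes up to $z_a=\Phi^{-1}(1-a)$, where it has its only jump.

Fix $0<\theta<1$. Deleting rows of $A$ decreases $A^TA$, so $f_{\theta a}\le f_a$. There is a continuous $g_a$ with

$$f_{\theta a}\le g_a\le f_a.$$

For $a\ge1$ take $g_a=f_a$. For $a<1$ multiply $f_a$ by a continuous cutoff that rises from $0$ at $z_a$ to $1$ at $z_{\theta a}$.

By orthogonal invariance, we can couple each $A_i^TA_i$ with a GOE matrix $G_i$, independently for different $i$, so that the two have the same ordered eigenvectors. Let their increasing eigenvalues be $t_j$ and $d_j$, respectively. The limiting laws and the convergence of the extreme eigenvalues [3, 8] give $\max_j|d_j-\Phi^{-1}(j/m)|\to0$. For each $\eta>0$ they also give, with probability tending to one,

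$$t_j\ge f_{\alpha_i}\big(\Phi^{-1}((j/m-\eta)_+)\big)-\eta\quad\text{for all }j.$$

Since $g_{\alpha_i}\le f_{\alpha_i}$, and $g_{\alpha_i}$ and $\Phi^{-1}$ are uniformly continuous, we obtain $A_i^TA_i\succeq g_{\alpha_i}(G_i)-o(1)$.

Treat the $B_i$ in the same way. All norms are bounded in probability and $g_a\ge0$, so

$$H\succeq\sum_ig_{\alpha_i}(G_i)\otimes g_{\beta_i}(G_i')-o(1).$$

Approximate the functions $g_a$ uniformly on $[-3,3]$ by polynomials, and apply Lemma 2.1 to a large constant minus this sum. This gives

$$\lambda_{\min}(H)+o(1)\ge\min\operatorname{spec}\sum_ig_{\alpha_i}(s_i)\otimes g_{\beta_i}(s_i)\ge\min\operatorname{spec}\sum_if_{\theta\alpha_i}(s_i)\otimes f_{\theta\beta_i}(s_i).$$

The last operator has law $\nu_{\theta\alpha,\theta\beta}$ with respect to a faithful trace. The right side is therefore $\lambda(\theta\alpha,\theta\beta)$. Now let $\theta\to1$. □

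## 4 The threshold

**Theorem 4.1** *For $\alpha,\beta\in(0,\infty)^N$, the following are equivalent.*

(i) $\lambda(\alpha,\beta)>0$.

(ii) *There is an injective system (1.1), of some sizes $m_0,n_0,p_i^0,q_i^0$, with $p_i^0<\alpha_im_0$ and $q_i^0<\beta_in_0$ for all $i$.*

(iii) *There are projections $\Pi_i$ on some $\mathbb C^d$ with $\operatorname{rank}\Pi_i<\alpha_id$ for all $i$ and $\sum_i\beta_i\Pi_i\succ I$.*

*Moreover, suppose that the system in* (ii) *satisfies $(1+\delta)p_i^0\le\alpha_im_0$ and $(1+\delta)q_i^0\le\beta_in_0$ for all $i$, where $0<\delta\le1$. Then, with $M=\sum_i\alpha_i\beta_i$,*

$$\lambda(\alpha,\beta)\ge\Big(\frac{\delta^2}{100M}\Big)^{101/\delta^2}. \tag{4.1}$$

The proof has three steps. An injective system produces projections. The projections bound a determinant from below, so that $\nu$ has little mass near zero. Finally, little mass near zero at one shape forces a spectral gap at a slightly larger shape.

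The first step is a scaling argument of the kind used for quiver representations [11] and Brascamp–Lieb data [15].

**Lemma 4.1** *If (1.1) is injective and $q_i<\beta_in$ for all $i$, then there are projections $\Pi_i$ on $\mathbb R^m$ with $\operatorname{rank}\Pi_i\le p_i$ and $\sum_i\beta_i\Pi_i\succ I$.*

*Proof* Let $R_i$ be the projection onto the range of $B_i$. Injectivity gives $\sum_iR_i\otimes A_i^TA_i\succeq cI$ for some $c>0$. By Lemma 2.2, every real positive definite $Y$ of order $m$ satisfies

$$\log\det(I+cY)\le\sum_i\frac{q_i}{n}\log\det(I+A_iYA_i^T).$$

Choose $\kappa>1$ with $\kappa q_i\le\beta_in$ for all $i$. If $y_1,\dots,y_m$ are the eigenvalues of $Y$, then

$$\Psi(Y):=\sum_i\beta_i\log\det(I+A_iYA_i^T)-\log\det Y\ge\sum_j\big(\kappa\log(1+cy_j)-\log y_j\big).$$

Each summand on the right is bounded below and tends to infinity as $y_j\to0$ or $y_j\to\infty$. Thus $\Psi$ has a minimizer $Y$. The gradient vanishes there, which says that

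$$I=\sum_i\beta_iC_i,\qquad C_i=Y^{1/2}A_i^T(I+A_iYA_i^T)^{-1}A_iY^{1/2}.$$

Each $C_i$ is positive semidefinite, with rank at most $p_i$ and norm less than one. Take $\Pi_i$ to be the projection onto its range. □

The second step uses a resolvent recursion, as in Lehner [16]. A related link between determinants and scaling, for matrix-valued semicircular elements, is due to Mai and Speicher [17].

**Lemma 4.2** *Let $\gamma>0$. Suppose that projections $\Pi_i$ on $\mathbb C^d$ satisfy $\operatorname{rank}\Pi_i\le\alpha_id$ and $\sum_i\beta_i\Pi_i\succeq(1+\gamma)^2I$. Then*

$$\int\log t\,d\nu_{\alpha,\beta}(t)\ge\log\gamma^2-1.$$

*Proof* Write $Q_i=P_i(\beta)$, $T_i=Q_i^{1/2}$, $h=h(\alpha,\beta)$ and $\nu=\nu_{\alpha,\beta}$. For $x\in\mathbb C^d\otimes\ell^2(W)$, the triangle inequality and (2.1) give

$$\Big(\sum_i\big\|\big(\Pi_i\otimes(\sqrt{\beta_i}+S_i^*)\big)x\big\|^2\Big)^{1/2}\ge(1+\gamma)\|x\|-\|x\|.$$

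Hence $\sum_i\Pi_i\otimes Q_i\succeq\gamma^2$. Let $\mathcal B$ be the unital $C^*$-algebra generated by the $Q_i$. By Lemma 2.2, every positive invertible $Y\in\mathcal B$ satisfies

$$\sum_i\alpha_i\,\tau\log(1+T_iYT_i)-\tau\log Y\ge\log\gamma^2. \tag{4.2}$$

For $\varepsilon>0$, take $Y=J^*(h+\varepsilon)^{-1}J$, where $J\xi=e_\emptyset\otimes\xi$. This is a positive invertible element of $\mathcal B$, and it depends smoothly on $\varepsilon$. Regard $x\in\ell^2(W\times W)$ as a function of the first word with values in $\ell^2(W)$. Then

$$\mathcal E(x):=\langle(h+\varepsilon)x,x\rangle=\sum_u\Big(\varepsilon\|x(u)\|^2+\sum_i\|T_i(\sqrt{\alpha_i}\,x(u)+x(iu))\|^2\Big).$$

The Schur complement formula says that

$$\langle Y^{-1}\xi,\xi\rangle=\min\{\mathcal E(x):x(\emptyset)=\xi\}.$$

Group the nonempty words by their last letter, and put $x_i(u)=x(ui)$. If $x(\emptyset)=\xi$, then

$$\mathcal E(x)=\varepsilon\|\xi\|^2+\sum_i\Big(\|T_i(\sqrt{\alpha_i}\,\xi+x_i(\emptyset))\|^2+\mathcal E(x_i)\Big).$$

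Minimize over each $x_i$, first with $x_i(\emptyset)=\eta$ fixed and then over $\eta$. Since

$$\min_\eta\big(\|z+T_i\eta\|^2+\langle Y^{-1}\eta,\eta\rangle\big)=\langle(1+T_iYT_i)^{-1}z,z\rangle,$$

we obtain

$$Y^{-1}=\varepsilon+\sum_i\alpha_iT_i(1+T_iYT_i)^{-1}T_i. \tag{4.3}$$

Now define

$$\psi(\varepsilon)=\sum_i\alpha_i\,\tau\log(1+T_iYT_i)-\tau\log Y+\varepsilon\tau(Y)-1 .$$

On differentiating, the terms containing $dY/d\varepsilon$ cancel by (4.3) and the trace property. Therefore

$$\psi'(\varepsilon)=\tau(Y)=\int\frac{d\nu(t)}{t+\varepsilon}.$$

As $\varepsilon\to\infty$ we have $\varepsilon Y\to1$ in norm, so $\psi(\varepsilon)-\log\varepsilon\to0$. It follows that $\psi(\varepsilon)=\int\log(t+\varepsilon)\,d\nu(t)$. By (4.2), $\psi(\varepsilon)\ge\log\gamma^2-1$. Let $\varepsilon\downarrow0$. □

A finite logarithmic integral does not exclude spectrum at zero, as the law $\pi_1$ shows. The next lemma supplies the gap. The damped translates in its proof are modeled on Popescu's Poisson kernel [18].

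**Lemma 4.3** *For all $\alpha,\beta$, all $\rho>1$ and all $\varepsilon>0$,*

$$\sqrt{\lambda(\rho\alpha,\rho\beta)}\ge\sqrt\varepsilon\,\Big(\rho-1-\rho\sqrt{\nu_{\alpha,\beta}([0,\varepsilon])}\Big).$$

*Proof* Put $D=D_{\alpha,\beta}$, $D'=D_{\rho\alpha,\rho\beta}$ and $\sigma=\nu_{\alpha,\beta}([0,\varepsilon])^{1/2}$. Let $E$ be the spectral projection of $D^*D$ for $[0,\varepsilon]$. Then $\|E(e_\emptyset\otimes e_\emptyset)\|=\sigma$, so every $y\in\ell^2(W\times W)$ satisfies

$$|y(\emptyset,\emptyset)|\le\sigma\|y\|+\|(1-E)y\|\le\sigma\|y\|+\varepsilon^{-1/2}\|Dy\|. \tag{4.4}$$

Given $x\in\ell^2(W\times W)$ and words $w,z$, define

$$y_{w,z}(u,v)=\rho^{-(|u|+|v|)/2}\,x(uw,vz).$$

Then $y_{w,z}(\emptyset,\emptyset)=x(w,z)$. Substitution in (2.2) gives

$$(Dy_{w,z})_i(u,v)=\rho^{-1}\rho^{-(|u|+|v|)/2}\,(D'x)_i(uw,vz).$$

A word has at most one prefix of each length, and $\sum_{k\ge0}\rho^{-k}=\rho/(\rho-1)$. Hence

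$$\sum_{w,z}\|y_{w,z}\|^2\le\frac{\rho^2\|x\|^2}{(\rho-1)^2},\qquad \sum_{w,z}\|Dy_{w,z}\|^2\le\frac{\|D'x\|^2}{(\rho-1)^2}.$$

Apply (4.4) to each $y_{w,z}$ and take the $\ell^2$ norm over $(w,z)$. This yields

$$\|x\|\le\frac{\rho\sigma}{\rho-1}\|x\|+\frac{\|D'x\|}{(\rho-1)\sqrt\varepsilon},$$

which proves the lemma. □

*Proof of Theorem 4.1* Assume (i). By continuity, $\lambda(\theta\alpha,\theta\beta)>0$ for some $\theta<1$. By Theorem 3.1, a large Gaussian system of that shape is injective with positive probability. This gives (ii). Lemma 4.1 shows that (ii) implies (iii).

Assume (iii). For some $0<\gamma\le1/4$, with $\rho=1+\gamma$, we have

$$\rho\operatorname{rank}\Pi_i\le\alpha_id,\qquad \sum_i\beta_i\Pi_i\succeq\rho^3I. \tag{4.5}$$

Lemma 4.2 then applies to $\nu=\nu_{\alpha/\rho,\beta/\rho}$. The mean of $\nu$ is at most $M$. For $0<\varepsilon<1$, Jensen's inequality gives

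$$\nu([0,\varepsilon])\log\frac1\varepsilon\le\int\log\frac{1+t}{t}\,d\nu(t)\le\log\frac{e(1+M)}{\gamma^2}.$$

Choose

$$\varepsilon=\Big(\frac{\gamma^2}{e(1+M)}\Big)^{4\rho^2/\gamma^2}.$$

Then $\rho\sqrt{\nu([0,\varepsilon])}\le\gamma/2$. Lemma 4.3 gives

$$\lambda(\alpha,\beta)\ge\gamma^2\varepsilon/4>0, \tag{4.6}$$

which is (i).

For (4.1), take $\gamma=\delta/4$, so that $\rho^3<1+\delta$. Lemma 4.1, with $\beta/\rho^3$ in place of $\beta$, gives (4.5). Injectivity implies $\sum_ip_i^0q_i^0\ge m_0n_0$, so $M\ge1$. Both $\gamma^2/4$ and $\gamma^2/(e(1+M))$ are then at least $\delta^2/(100M)$. Since $4\rho^2/\gamma^2\le100/\delta^2$, (4.6) implies (4.1). □

Let $\mathcal U_N$ denote the open set of shapes satisfying (i)–(iii).

*Remark 4.1* If $(\alpha,\beta)$ lies outside the closure of $\mathcal U_N$, then (ii) fails at $(\rho\alpha,\rho\beta)$ for some $\rho>1$. No system with ratios close to $(\alpha,\beta)$ is then injective, whatever its coefficients. Thus a Gaussian system can be injective with diverging condition number only when its shape is on the boundary of $\mathcal U_N$.

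*Remark 4.2* If $\alpha_i<1$, then $P_i(\alpha)$ lies between two positive multiples of its support projection. Consequently, if $(r_i)$ and $(r_i')$ are free families of projections with faithful traces $\alpha_i,\beta_i\in(0,1)$, then $\sum_ir_i\otimes r_i'$ is invertible in the spatial tensor product exactly when $(\alpha,\beta)\in\mathcal U_N$.

## 5 Cyclic and simultaneous iterative methods

Suppose that $F_i=A_iX_*B_i$ for all $i$. Put $L=\max_i\|A_i\|^2\|B_i\|^2$ and $\mu=\omega/L$, where $0<\omega<2$ is fixed. Define

$$\mathcal T_i(X)=X+\mu A_i^T(F_i-A_iXB_i)B_i^T.$$

One *sweep* of the cyclic method [2, Algorithm 1] applies $\mathcal T_1,\dots,\mathcal T_N$ in turn. One sweep of the simultaneous method [2, Algorithm 3] applies $\sum_iw_i\mathcal T_i$. We take the weights $w_i$ to be fixed and positive, with sum one. Let $X_k$ be the iterate after $k$ sweeps. For a Gaussian system, $L$ tends in probability to

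$$L_\infty=\max_i(1+\sqrt{\alpha_i})^2(1+\sqrt{\beta_i})^2.$$

**Theorem 5.1** *Consider a consistent Gaussian system of shape $(\alpha,\beta)$. Put $c=1/(4N^2)$ for the cyclic method and $c=\min_iw_i$ for the simultaneous method.*

(a) *If $(\alpha,\beta)\in\mathcal U_N$, then, with probability tending to one, for all $X_0$ and all $k$,*

$$\|X_k-X_*\|_F^2\le\Big(1-\frac{c\,\omega(2-\omega)\lambda(\alpha,\beta)}{2L_\infty}\Big)^k\|X_0-X_*\|_F^2 .$$

(b) *If $(\alpha,\beta)\notin\mathcal U_N$, then, for every fixed $k$,*

$$\sup_{X_0\ne X_*}\frac{\|X_k-X_*\|_F}{\|X_0-X_*\|_F}\to1\quad\text{in probability.}$$

*Proof* Suppose that $\mathcal T_i$ changes the error $E$ to $E'$, and put $r=\|A_iEB_i\|_F$. Expanding the square, as in [2], gives

$$\|E'\|_F^2\le\|E\|_F^2-\mu(2-\omega)r^2,\qquad \|E'-E\|_F\le\mu\sqrt L\,r. \tag{5.1}$$

Let $r_1,\dots,r_N$ be the successive values of $r$ in a cyclic sweep that starts from the error $E$. The second inequality gives

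$$\|A_iEB_i\|_F\le r_i+\omega\sum_{j<i}r_j\le2\sqrt N\Big(\sum_jr_j^2\Big)^{1/2}.$$

Thus $\lambda_{\min}(H)\|E\|_F^2\le4N^2\sum_jr_j^2$. By the first inequality, the sweep multiplies the squared error by at most

$$1-c\,\omega(2-\omega)\lambda_{\min}(H)/L.$$

For the simultaneous method, this bound follows directly from (5.1) and convexity of the squared norm. Theorem 3.1 now proves (a).

For (b), choose $E$ with $\|E\|_F=1$ and $\sum_i\|A_iEB_i\|_F^2=\lambda_{\min}(H)$. By (5.1), each step acts on errors as a linear contraction that moves $E$ by at most $2\sqrt{\lambda_{\min}(H)/L}$. Hence $k$ sweeps move $E$ by at most $2Nk\sqrt{\lambda_{\min}(H)/L}$. This tends to zero by Theorem 3.1. □

## 6 Equations of equal size and examples

Let $\alpha_i=a$ and $\beta_i=b$ for all $i$, and write $\lambda(a,b)$ accordingly. Define

$$x_0=0,\qquad x_{k+1}=\frac1{N(1-x_k)},$$

stopping if the value $1$ is reached. For $N=1,2,3$ the sequences are $(0,1)$, $(0,\frac12,1)$ and $(0,\frac13,\frac12,\frac23,1)$. For $N\ge4$ the sequence increases to $x_-$, where $x_\pm=\frac12\big(1\pm\sqrt{1-4/N}\big)$. Put

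$$\Sigma_N=\Big\{x_k,\ \frac1{Nx_k}:k\ge1\Big\}\cup[x_-,x_+],$$

omitting the interval when $N\le3$. Note that $1/(Nx_k)=1-x_{k-1}$ and $Nx_-x_+=1$.

We use a result of Kruglyak, Rabanovich and Samoĭlenko.

**Lemma 6.1** ([19]) *For every rational $x\in\Sigma_N\cup\{0\}$ there are projections $\Pi_1,\dots,\Pi_N$ on some $\mathbb C^d$ with $\sum_i\Pi_i=NxI$.*

By taking the direct sum of the cyclic shifts of this family, we may also assume that every $\Pi_i$ has rank $xd$.

**Theorem 6.1** *We have $\lambda(a,b)>0$ if and only if there is $x\in\Sigma_N$ with $a>x$ and $b>1/(Nx)$. In particular, $\lambda(a,a)>0$ if and only if*

$$a>\begin{cases}1,&N=1,2,\\ 2/3,&N=3,\\ 1/\sqrt N,&N\ge4.\end{cases}$$

*Proof* If such an $x$ exists, it can be chosen rational, because the rational points are dense in $\Sigma_N$. Lemma 6.1 then gives condition (iii) of Theorem 4.1.

Conversely, let $\lambda(a,b)>0$. Taking traces in (iii) gives $Nab>1$. Suppose that the nonempty interval $(1/(Nb),a)$ misses $\Sigma_N$. The components of $(0,\infty)\setminus\Sigma_N$ are the intervals $(x_k,x_{k+1})$ and their images under $t\mapsto1/(Nt)$. Interchanging $a$ and $b$ if necessary, we may assume that $(1/(Nb),a)\subset(x_k,x_{k+1})$. With $x=x_k$, this says

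$$Nxb\le1,\qquad N(1-x)a\le1 .$$

Take projections with $\sum_i\Pi_i=NxI$. Fix $0<\theta<1$ and put

$$Z_i=-\sqrt{\theta a}\,(I-\Pi_i),\qquad V_i=-\sqrt{\theta b}\,\Pi_i .$$

Then $\sum_iZ_i^2\preceq\theta I$ and $\sum_iV_i^2\preceq\theta I$. For a word $u=i_1\cdots i_j$ let $Z_u=Z_{i_1}\cdots Z_{i_j}$, with $Z_\emptyset=I$, and define $V_u$ in the same way. Set

$$y(u,v)=\operatorname{tr}(V_v^*Z_u).$$

By induction, $\sum_{|u|=j}\|Z_u\|_F^2\le\theta^jd$, and likewise for $V$. The Cauchy–Schwarz inequality shows that $y\in\ell^2(W\times W)$. Also $y(\emptyset,\emptyset)=d\ne0$. By (2.2),

$$(D_{\theta a,\theta b}\,y)_i(u,v)=\operatorname{tr}\big(V_v^*(\sqrt{\theta b}+V_i)(\sqrt{\theta a}+Z_i)Z_u\big)=0,$$

because $(I-\Pi_i)\Pi_i=0$. Thus $\lambda(\theta a,\theta b)=0$ for all $\theta<1$. By continuity $\lambda(a,b)=0$, a contradiction.

For $a=b$, the threshold is the minimum of $\max\{x,1/(Nx)\}$ over $\Sigma_N$. For $N\le3$ it is read from the lists above. For $N\ge4$ it is $1/\sqrt N$, which lies in $[x_-,x_+]$. □

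*Example 6.1* Let $N=5$. Then $x_1,x_2,x_3,x_4=\frac15,\frac14,\frac4{15},\frac3{11}$ and $x_\pm=\frac12(1\pm1/\sqrt5)$. The methods have a dimension-free rate exactly as follows.

| Range of $a$ | Condition on $b$ |
|---|---|
| $a\le1/5$ | no $b$ suffices |
| $1/5<a\le1/4$ | $b>1$ |
| $1/4<a\le4/15$ | $b>4/5$ |
| $4/15<a\le3/11$ | $b>3/4$ |
| $x_k<a\le x_{k+1}$, $k\ge1$ | $b>1-x_{k-1}$ |
| $x_-\le a\le x_+$ | $b>1/(5a)$ |

The rest of the boundary is obtained by interchanging $a$ and $b$. In the last row, any fixed proportional excess of scalar equations over unknowns gives a bounded condition number.

*Example 6.2* Take two equations with square Gaussian coefficients. This is the centered counterpart of [2, Example 6.3], whose entries are rounded and have nonzero means. The system is injective almost surely. Its shape $a=b=1$, however, lies on the boundary of $\mathcal U_2$. By Theorem 5.1, the worst-case number of sweeps needed to halve the error tends to infinity for both methods. With three square equations this number stays bounded, and the same holds for three equations with $a=b>2/3$.

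## 7 Conclusion

For a fixed number of Gaussian equations $A_iXB_i=F_i$ with proportional sizes, unique solvability, bounded conditioning and dimension-free convergence of the cyclic and simultaneous methods have the same threshold. The bound (4.1) depends only on the margin $\delta$ and the total sampling ratio $M$, but it is far too small to predict practical iteration counts. We leave open the true order at which $\lambda(\alpha,\beta)$ vanishes at the boundary of $\mathcal U_N$, and the extension to coefficients that are not centered Gaussian.
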